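# Tight Bounds on the Down-Neighborhood Radius of Distinct Counting under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong et al. showed that select-join-aggregate (SJA) queries can be answered under user-level differential privacy (DP) with error proportional to the effect of deleting one user, up to a doubly logarithmic ratio. They also showed that no such guarantee exists for queries with projection. Both limits concern pure DP. We determine what becomes of them under $(\varepsilon,\delta)$-DP.

Our main result is a lower bound for the simplest projection query, a distinct count over a domain of size $D$. A mechanism has *radius* $r$ and *ratio* $c\ge1$ if, with probability $2/3$, its error is at most $c$ times the largest change caused by deleting $r$ users. For every fixed $\varepsilon$ and $r$, and every $\delta\le1/5$, we show that the ratio must be polynomial in $D$. For $0<\varepsilon\le1$, $0<\delta\le\varepsilon^2/100$, and $D\ge1/\delta$, we show that the smallest radius allowing ratio $c$ is

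$$\Theta\Big(\frac{\log(1/\delta)}{\varepsilon}\cdot 2^{\kappa}\Big),\qquad \kappa=\max\Big\{0,\ \log^*\frac{\log D}{\log(2c)}-\log^*\frac1\delta\Big\}.$$

The matching mechanism, which does not run in polynomial time in general, works for every monotone query with answers in $\{0,\dots,D\}$. In particular, the exponential dependence on $\log^*D$ in the approximate-DP Shifted Inverse mechanism is necessary. In contrast, for the same range of $\varepsilon$ and $\delta$, every SJA query has a polynomial-time mechanism with radius 1 and ratio $O(\log(1/\delta)/\varepsilon)$, with no bound on the data.

**Additional Key Words and Phrases:** Differential privacy, SPJA query, foreign-key constraint, distinct count, lower bound

## 1 Introduction

In a database with foreign keys, one user may own any number of tuples, so most queries have unbounded global sensitivity. A useful differentially private (DP) mechanism must therefore adapt its error to the instance $\mathbf I$. Dong et al. [9] proposed to compare the error with the *downward local sensitivity* $DS_Q(\mathbf I)$, the largest change in the answer caused by deleting one user. For every select-join-aggregate (SJA) query, their mechanism OPT² has error $O(DS_Q(\mathbf I)\log\log DS_Q(\mathbf I)/\varepsilon)$ with constant probability. It needs no prior bound on the data, and its doubly logarithmic ratio is optimal under pure DP [10]. Queries that also use projection (SPJA queries) behave differently.

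*Example 1.1.* Let $R_1$ store users, and let $R_2$ record the items that each user owns. The query

$$Q_{\rm dc}:=\big|\pi_{x_2}\big(R_1(\underline{x_1})\bowtie R_2(x_1,x_2)\big)\big|$$

counts distinct items. Suppose that the items come from $\{1,\dots,D\}$. If two users both own the items $1,\dots,j$, then deleting either user changes nothing. A mechanism whose error is proportional to $DS_Q(\mathbf I)$ must then return $j$ exactly. These $D$ instances are all two deletions away from the empty database, and for large $D$ no $\varepsilon$-DP mechanism can be exact on all of them [9, Theorem 5.6]. □

For this reason, the SPJA guarantees in [9] use the larger *indirect sensitivity* $IS_Q(\mathbf I)$, which measures a user's contribution before duplicates are removed. This article asks how far these guarantees can be improved.

### 1.1 Larger Down-Neighborhoods

Example 1.1 suggests two relaxations. The first is to compare the error with $DS^{(r)}_Q(\mathbf I)$, the largest change caused by deleting up to $r$ users. The Shifted Inverse mechanism [12] attains this error with radius $r=O(\log D/\varepsilon)$. Under pure DP this radius is necessary, by Example 1.1 with $r+1$ users.

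The second relaxation is $(\varepsilon,\delta)$-DP, under which the argument of Example 1.1 stops working at radius about

$$\lambda:=\frac1\varepsilon\ln\frac1\delta .$$

Indeed, for some $r=O(\lambda)$, a stability test answers exactly on all instances with $DS_Q^{(r)}(\mathbf I)=0$, however large $D$ is. The doubly logarithmic lower bound for SJA queries also stops growing at about $\lambda$. One might therefore hope that every SPJA query can be answered with error $c\cdot DS^{(r)}_Q(\mathbf I)$, where $r$ and $c$ depend only on $\varepsilon$ and $\delta$.

### 1.2 The Issue with Unbounded Domains

Existing mechanisms come close. Linder et al. [16] gave an approximate-DP version of Shifted Inverse with $c=1$ and $r=\lambda\cdot2^{O(\log^*D)}$. They also proved a lower bound, which is $\Omega(\lambda)$ for large $D$. The remaining factor grows very slowly, but it decides whether a mechanism can work without a prior bound on the data, as OPT² does.

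It is not evident which bound is right. Cohen et al. [7] proved that a *generic* private optimizer of quasi-concave functions must lose $\tilde\Omega(2^{\log^*D})$. Their proof uses a stronger notion of adjacency, in which many data points may move at once. Several concrete problems that were first solved with such an optimizer turned out to need only $\tilde O(\log^*D)$. These include learning thresholds [7], and finding center points and learning halfspaces in fixed dimension [17].

### 1.3 Our Contributions

We show that the exponential dependence is real for the single query $Q_{\rm dc}$, under the ordinary deletion of one user.

Our first result (Section 5) holds for every $\varepsilon\ge0$ and every $\delta\le1/5$. For each fixed radius $r$, an error of $c\cdot DS_Q^{(r)}(\mathbf I)$ with $c\ge1$ requires

$$c>D^{\gamma}/2,\qquad\text{where }\gamma=\gamma(\varepsilon,r)>0.$$

Thus the obstruction found in [9] survives both relaxations together. On an unbounded domain, no constant radius and constant ratio are achievable.

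Our second result (Theorem 4.2) gives the whole tradeoff when $0<\varepsilon\le1$, $0<\delta\le\varepsilon^2/100$, and $D\ge1/\delta$. The optimal radius is $\Theta(\lambda2^\kappa)$, with $\kappa$ as in the abstract and with absolute hidden constants. The upper bound (Section 6) applies to all monotone queries with answers in $\{0,\dots,D\}$, although it is not computationally efficient. Taking $c=1$ closes the gap in [16] for monotone functions at constant success probability.

Our third result (Section 7) shows that joins alone cause no such difficulty. For the same range of $\varepsilon$ and $\delta$, every SJA query, including those with self-joins, can be answered in polynomial time with error $O(\lambda\cdot DS_Q(\mathbf I))$ with constant probability. No smaller data-independent ratio is possible, up to a constant factor. For SPJA queries, the same mechanism has error $O(\lambda\cdot IS_Q(\mathbf I))$.

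| | Pure DP | Approximate DP (this article) |
|---|---|---|
| SJA, ratio at radius 1 | $\Theta(\log\log DS_Q(\mathbf I)/\varepsilon)$ [9, 10] | $O(\lambda)$ |
| $Q_{\rm dc}$, radius at ratio 1 | $\Theta(\log D/\varepsilon)$ [12] | $\Theta\big(\lambda\cdot2^{\log^*D-\log^*(1/\delta)}\big)$ |

The last column assumes the parameter range above. These are results about what is possible in principle: $2^\kappa$ is a small constant at any practical domain size.

### 1.4 Organization

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 defines the accuracy notion and states the tight bound. Section 5 proves the lower bound, and Section 6 gives the matching mechanism. Section 7 treats SJA queries. Section 8 discusses limitations and open questions.

## 2 Related Work

The DP policy for databases with foreign keys is due to Kotsogiannis et al. [15]. Dong et al. [9] extended the LP-based truncation of Kasiviswanathan et al. [13] to SPJA queries, and gave the mechanisms R2T and OPT² for adapting the truncation threshold. The generalized exponential mechanism [18] is another way to choose the threshold, and Knop and Steinke [14] use it for distinct counts. Aden-Ali et al. [1] give near-linear-time contribution bounding for graphs at a given degree bound. The adaptive mechanisms above all have ratios that grow with the data or with a prior bound on it.

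Shifted Inverse [12] handles every monotone query. Linder et al. [16] connect it to the generalized interior point problem [5, 7] and extend it to black-box functions. Later work studies the number of function evaluations [4, 19] and high-dimensional outputs [2]. If a mechanism must return a value between the smallest and largest answers in the down-neighborhood, then the interior point lower bound of Bun et al. [6], applied to `MAX`, gives a radius of $\Omega(\log^*D)$ for small $\delta$. Our bound is exponentially larger, and it allows a large ratio and a constant $\delta$.

The work closest to our lower bound is that of Bun et al. [6] and Cohen et al. [7]. The former introduced a recursion that encodes a point by the length of its common prefix with a random string. The latter used a recursion that doubles at every level to prove their bound for cumulative DP. The folding operation in Section 5.1 follows these ideas. We add two masks that cover all levels at once, so that $\delta$ does not accumulate over the levels. We also give a reduction that turns a simultaneous change at all points into the deletion of one user from a distinct count.

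The mechanism in Section 6 follows the recursion on interval lengths introduced by Beimel et al. [3] and refined in later work [5, 7]. Our contribution there is a version that is tight up to a constant factor.

## 3 Preliminaries

Let $[m]=\{1,\dots,m\}$. We write $\log$ for the base-2 logarithm, and $\log^*x$ for the number of applications of $\log$ needed to bring $x$ to at most 1. Let $\mathrm{tw}_0(x)=x$ and $\mathrm{tw}_{i+1}(x)=2^{\mathrm{tw}_i(x)}$.

### 3.1 Database Queries

We use the model of [9]. One relation is the *primary private relation*, and we call its tuples *users*. For a set $S$ of users, $\mathbf I-S$ is obtained from $\mathbf I$ by deleting $S$ and every tuple that references a member of $S$ through a chain of foreign keys. The instances $\mathbf I$ and $\mathbf I-\{u\}$ are *neighbors*. The *sensitivity* of a function is its largest change between neighbors.

An SJA query sums non-negative integer weights over the results of a join. An SPJA query sums them over the distinct projections of the join results. All such queries are *monotone*, meaning that $Q(\mathbf I-S)\le Q(\mathbf I)$. Define

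$$DS^{(r)}_Q(\mathbf I):=\max_{|S|\le r}\big(Q(\mathbf I)-Q(\mathbf I-S)\big),\qquad DS_Q:=DS_Q^{(1)} .$$

The indirect sensitivity $IS_Q(\mathbf I)$ is the largest total weight of the join results that reference a single user. For SJA queries, it equals $DS_Q(\mathbf I)$.

For $Q_{\rm dc}$, the primary private relation is $R_1$. We write $\mathcal I_D$ for the instances whose items lie in $[D]$.

### 3.2 Approximate DP

A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(\mathbf I)\in E]\le e^\varepsilon\Pr[M(\mathbf I')\in E]+\delta$ for all neighbors $\mathbf I,\mathbf I'$ and all events $E$. When $\delta=0$, we say that $M$ is $\varepsilon$-DP. Iterating the definition gives *group privacy*: if $|S|\le g$, then

$$\Pr[M(\mathbf I)\in E]\le e^{g\varepsilon}\Pr[M(\mathbf I-S)\in E]+\delta_g,\qquad \delta_g:=\delta\sum_{i=0}^{g-1}e^{i\varepsilon}. \tag{1}$$

Our tight bounds assume

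$$0<\varepsilon\le1,\qquad 0<\delta\le\varepsilon^2/100. \tag{2}$$

In this range $\lambda>4$, and the integer $g_0:=\lfloor\lambda/4\rfloor$ satisfies

$$g_0\ge\lambda/8,\qquad e^{g_0\varepsilon}\le\delta^{-1/4},\qquad \delta_{g_0}\le\delta^{3/4}/\varepsilon\le1/10. \tag{3}$$

### 3.3 Common DP Mechanisms

We use the following standard facts [11].

- Privacy parameters add up under adaptive composition.
- Adding $Lap(\Delta/\varepsilon)$ to a function of sensitivity $\Delta$ is $\varepsilon$-DP.
- The *exponential mechanism* picks $y$ with probability proportional to $e^{\varepsilon u_y/2}$. It is $\varepsilon$-DP if every score $u_y$ has sensitivity 1.
- The *sparse vector technique* (SVT) adds $Lap(2\Delta/\varepsilon)$ to a threshold and $Lap(4\Delta/\varepsilon)$ to each query in a fixed list, and reports the first query, if any, that exceeds the threshold. It is $\varepsilon$-DP if every query has sensitivity $\Delta$.

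## 4 Down-Neighborhood Accuracy under Approximate DP

*Definition 4.1.* Let $r\ge1$ be an integer and let $c\ge1$. A mechanism $M$ is *$(r,c)$-accurate* for $Q$ on a class of instances if every $\mathbf I$ in the class satisfies

$$\Pr\big[\,|M(\mathbf I)-Q(\mathbf I)|\le c\cdot DS_Q^{(r)}(\mathbf I)\,\big]\ge2/3 .$$

The benchmark of [9] is the case $r=1$, and that of [16] is the case $c=1$. One could instead compare $M$ with the best private mechanism for the radius-$r$ down-neighborhood of $\mathbf I$. The constant mechanism $Q(\mathbf I)$ has error at most $DS_Q^{(r)}(\mathbf I)$ there, so our lower bounds also hold for that formulation.

Throughout, let

$$L:=\frac{\log D}{\log(2c)},\qquad \kappa:=\max\{0,\ \log^*L-\log^*(1/\delta)\}.$$

Roughly, $L$ is the number of error scales that a ratio of $c$ can tell apart.

**Theorem 4.2.** *Assume (2), $D\ge1/\delta$, and $c\ge1$. The smallest $r$ for which some $(\varepsilon,\delta)$-DP mechanism is $(r,c)$-accurate for $Q_{\rm dc}$ on $\mathcal I_D$ is $\Theta(\lambda2^\kappa)$.*

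The two directions are Corollary 5.8 and Theorem 6.3. We first record what the usual packing arguments [9, 10, 16] give.

**Lemma 4.3.** *Assume (2), and let $M$ be $(\varepsilon,\delta)$-DP.*

1. *If $D\ge1/\delta$ and $M$ is $(r,c)$-accurate for $Q_{\rm dc}$ on $\mathcal I_D$, then $r\ge g_0$.*
2. *If $M$ is $(1,c)$-accurate for $|R_1\bowtie R_2|$ on all instances, then $c>g_0/2$.*

*Proof.* For the first part, suppose $r<g_0$. Choose $j\in[D]$ with $\Pr[M(\emptyset)=j]\le\delta$, and let $g_0$ users each own the items $1,\dots,j$. On this instance, $M$ returns $j$ with probability at least $2/3$. By (1) and (3), $2/3\le\delta^{3/4}+1/10$, which is false.

For the second part, suppose $c\le g_0/2$, and let $g_0$ users each own $4^j$ tuples. With probability at least $2/3$, the output lies in $[g_04^j/2,\ 3g_04^j/2]$. By (1) and (3), $M(\emptyset)$ lies in this interval with probability at least $\delta^{1/4}/2$. The intervals for $j=0,1,2,\dots$ are disjoint, a contradiction. □

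## 5 A Lower Bound for Distinct Counting

The main result of this section does not need assumption (2).

**Theorem 5.1.** *Let $\varepsilon,\delta\ge0$ and $c\ge1$. Let $k\ge0$ and $g\ge1$ be integers such that*

$$\delta_g\le1/5\qquad\text{and}\qquad L\ge\mathrm{tw}_{k+1}\big(2^{15}e^{2g\varepsilon}\big).$$

*Then no $(\varepsilon,\delta)$-DP mechanism is $(g2^k,c)$-accurate for $Q_{\rm dc}$ on $\mathcal I_D$.*

The hard instances consist of blocks of items at widely separated size scales. A random staircase function determines the smallest number of owners of a block at each scale. Consider the scale of the mechanism's error. Accuracy keeps it off the top step, where blocks survive any $g2^k$ deletions. Privacy keeps it off the bottom step, where some block has only $g$ owners. The error therefore points to an intermediate step. We construct the staircase so that a private mechanism can rarely do this.

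Throughout this section, $\theta:=e^{g\varepsilon}$ and $K:=\lceil80\theta\rceil$.

### 5.1 A Random Staircase with Two Masks

We define ordered sets $X_0,\dots,X_k$, with sizes $m_i=|X_i|$, and three random functions on each $X_i$. They are the *staircase* $\ell_i$ and two *masks* $\ell_i^{\rm od}$ and $\ell_i^{\rm ev}$. The masks hide the odd and the even steps, respectively. All of the randomness comes from independent variables $z_0,\dots,z_k$.

Let $X_0=\{0,\dots,2K+1\}$, and let $z_0$ be uniform in $[K]$. The functions on $X_0$ are as follows.

| | $y<2z_0-1$ | $y=2z_0-1$ | $y=2z_0$ | $y>2z_0$ |
|---|---|---|---|---|
| $\ell_0(y)$ | 0 | 1 | 1 | 2 |
| $\ell^{\rm od}_0(y)$ | 1 | 1 | 1 | 1 |
| $\ell^{\rm ev}_0(y)$ | 0 | 0 | 2 | 2 |

For $i\ge1$, let $X_i$ be the set of strings whose positions are the elements of $X_{i-1}$ and whose digits lie in $\{0,\dots,m_{i-1}+1\}$. Order $X_i$ lexicographically, with the largest position being the most significant. Let $z_i\in X_i$ have independent digits, each uniform in $[m_{i-1}]$. For $y\ne z_i$, let $h_i(y)\in X_{i-1}$ be the largest position at which $y$ and $z_i$ differ.

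The *fold* of a function $f:X_{i-1}\to\{0,\dots,2^i\}$ is the function $F_if:X_i\to\{0,\dots,2^{i+1}\}$ given by

$$(F_if)(y)=\begin{cases}2^i-f(h_i(y)),&y<z_i,\\ 2^i,&y=z_i,\\ 2^i+f(h_i(y)),&y>z_i.\end{cases} \tag{4}$$

Set $\ell_i=F_i\ell_{i-1}$, $\ell^{\rm od}_i=F_i\ell^{\rm od}_{i-1}$, and $\ell^{\rm ev}_i=F_i\ell^{\rm ev}_{i-1}$.

*Example 5.2.* Consider $i=1$. The mask $\ell_1^{\rm od}$ equals 1 below $z_1$ and 3 above it. It reveals $z_1$ but not $z_0$, and $z_0$ is needed to find a point with $\ell_1(y)\in\{1,3\}$. The mask $\ell_1^{\rm ev}$ reveals $z_0$ but not the digit of $z_1$ at position $2z_0-1$. That digit is needed to find a point with $\ell_1(y)=2$. □

**Lemma 5.3.** *For every $i$ and every choice of $z_0,\dots,z_i$:*

1. *$\ell_i$ and $\ell_i^{\rm ev}$ are non-decreasing, and $\ell_i$ takes every value in $\{0,\dots,2^{i+1}\}$;*
2. *both masks differ from $\ell_i$ by at most 1 at every point;*
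3. *the pair $(\ell_i,\ell_i^{\rm ev})$ equals $(1,0)$ at some point, and equals $(2^{i+1}-1,2^{i+1})$ at some point.*

*Proof.* All three claims hold for $i=0$. Let $i\ge1$. As $y$ moves away from $z_i$ in either direction, $h_i(y)$ does not decrease. Hence the fold of a non-decreasing function is non-decreasing.

For each position $x$, changing the digit $z_i(x)$ to $0$ or to $m_{i-1}+1$ gives strings on both sides of $z_i$ with $h_i(y)=x$. This shows that $\ell_i$ takes every value. It also proves the third claim, by choosing $x$ with $(\ell_{i-1}(x),\ell^{\rm ev}_{i-1}(x))=(2^i-1,2^i)$. The second claim is immediate from (4). □

We say that $Y\in X_i$ is *computed from* a mask on $X_i$ if $Y$ is a function of that mask and of randomness independent of $(z_0,\dots,z_i)$.

**Lemma 5.4.**

1. *If $Y$ is computed from $\ell_k^{\rm od}$, then $\Pr[\ell_k(Y)\text{ is odd}]\le1/K$.*
2. *If $Y$ is computed from $\ell_k^{\rm ev}$, then $\Pr[\ell_k(Y)\text{ is even and }0<\ell_k(Y)<2^{k+1}]\le1/K$.*

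*Proof.* For the first part, (4) shows that if $i\ge1$ and $\ell_i(y)$ is odd, then $y\ne z_i$ and $\ell_{i-1}(h_i(y))$ is odd. So if $\ell_k(Y)$ is odd, then $h_1(h_2(\cdots h_k(Y)\cdots))$ is defined and lies in $\{2z_0-1,2z_0\}$. The mask $\ell_k^{\rm od}$ and the maps $h_i$ depend only on $z_1,\dots,z_k$. After conditioning on these variables and on the extra randomness, at most one of the $K$ values of $z_0$ makes $\ell_k(Y)$ odd.

For the second part, we prove by induction on $k$ that the probability is at most $\sum_{i<k}1/m_i$. This suffices, because $m_{i+1}\ge2m_i$ and so the sum is at most $2/m_0\le1/K$. For $k=0$ the event is empty. For $k\ge1$ we split it into two cases.

*Case 1: $\ell_k(Y)\ne2^k$.* Then $Y\neq z_k$, and $\ell_{k-1}(h_k(Y))$ is even and lies strictly between $0$ and $2^k$. Define $h_k(z_k)$ arbitrarily. Then $h_k(Y)$ is computed from $\ell^{\rm ev}_{k-1}$, with $z_k$ regarded as part of the extra randomness. By induction, this case has probability at most $\sum_{i<k-1}1/m_i$.

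*Case 2: $\ell_k(Y)=2^k$.* Condition on $z_0,\dots,z_{k-1}$. By Lemma 5.3, there is a position $x$ with $\ell_{k-1}(x)=1$ and $\ell^{\rm ev}_{k-1}(x)=0$.

Since $\ell_{k-1}\ge1$ at all positions from $x$ upward, $\ell_k(Y)=2^k$ forces $Y(x)=z_k(x)$. Since $\ell^{\rm ev}_{k-1}=0$ at all positions up to $x$, the mask $\ell_k^{\rm ev}$ equals $2^k$ on every string that agrees with $z_k$ above $x$. Its values on the other strings are determined by the digits of $z_k$ above $x$. Thus the mask, and with it $Y$, is independent of the digit $z_k(x)$. This case has probability at most $1/m_{k-1}$. □

### 5.2 From Staircases to Database Instances

From now on, write $m=m_k$, identify $X_k$ with $[m]$ in order, and drop the subscript $k$. We call the elements of $[m]$ *scales*. By Lemma 5.3, $m>2^{k+1}$.

Passing from the staircase to a mask changes many scales at once, and the set of changed scales is secret. We need to realize this change by deleting only $g$ users, in such a way that the remaining instance does not reveal who was deleted. To do so, we hide these users in a crowd that contains a random number of users for *every* set of scales.

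*Crowds.* A *type* is a non-empty set $v\subseteq[m]$. Let $b=2^mK$, and define

$$U=\{(v,i): v\text{ is a type},\ i\in[2b]\},\qquad U_y=\{(v,i)\in U: y\in v\}.$$

Each element of $U$ is a *group* of $g$ users with fixed identifiers.

Let $f:[m]\to[2^k+1]$. A *crowd for $f$* is a vector $N=(N_v)_v$ with $N_v\in[K]$ for $|v|\ge2$, and with

$$N_{\{y\}}=b+f(y)-\sum_{v\ni y,\ |v|\ge2}N_v\qquad\text{for every }y\in[m].$$

The sum is at most $b/2$, and $f(y)\le m\le b$, so $1\le N_{\{y\}}\le2b$. We write $N\sim f$ for a uniformly random crowd for $f$. The groups *present* in $N$ are $P(N)=\{(v,i):i\le N_v\}$. By construction,

$$|P(N)\cap U_y|=b+f(y). \tag{5}$$

*Items.* Let $H=2^{|U|}K$ and $W=\lceil5cH\rceil$. A *block* at scale $y$ is a pair $(y,B)$ with $B\subseteq U_y$ and $|B|=b$. Reserve $KW^y$ items for each block at scale $y$, with different blocks receiving disjoint items. The number of items reserved at scales up to $y$ is at most

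$$\sum_{y'\le y}HW^{y'}\le2HW^y. \tag{6}$$

Let $\sigma$ assign a number $\sigma_{y,B}\in[K]$ to every block. The instance $\mathbf I(N,\sigma)$ contains the users of the present groups. For each block $(y,B)$, every user in a present group of $U_y\setminus B$ owns the first $\sigma_{y,B}W^y$ items of that block. There are no other tuples. Note that the items of a user depend only on $\sigma$ and on the user's group.

By (5), every block at scale $y$ is owned by at least $f(y)$ present groups, and by exactly $f(y)$ if $B\subseteq P(N)$. Since $f\ge1$, the answer does not depend on the crowd:

$$Q_{\rm dc}(\mathbf I(N,\sigma))=q(\sigma):=\sum_{(y,B)}\sigma_{y,B}W^y. \tag{7}$$

**Lemma 5.5.** *Under the hypotheses of Theorem 5.1, the reserved items fit in $[D]$.*

*Proof.* By (6), it suffices to show $W^{m+1}\le D$. We have $m\ge2K+2\ge162$, so $|U|\le2^{2m+1}K\le m4^m$. Since $W\le2c\cdot3H$ and $\log(2c)\ge1$,

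$$\log W^{m+1}\le(m+1)\log(6H)\log(2c)\le(m+1)\cdot2m4^m\log(2c)\le2^{m^2}\log(2c).$$

Next, $m_{i+1}^2=(m_i+2)^{2m_i}\le2^{m_i^2}$, and $m_0^2\le(164\,\theta)^2\le2^{15}\theta^2$. Hence $2^{m^2}\le\mathrm{tw}_{k+1}(2^{15}\theta^2)\le L$. Therefore $\log W^{m+1}\le L\log(2c)=\log D$. □

**Lemma 5.6.** *Let $M$ be $(\varepsilon,\delta)$-DP, and let $f,f':[m]\to[2^k+1]$ satisfy $f(y)-f'(y)\in\{0,1\}$ for all $y$. For every $\sigma$ and every event $E$,*

$$\Pr_{N\sim f}\big[M(\mathbf I(N,\sigma))\in E\big]\le\theta\Pr_{N\sim f'}\big[M(\mathbf I(N,\sigma))\in E\big]+\delta_g+\frac1K .$$

*Proof.* Let $v=\{y:f(y)>f'(y)\}$. If $v$ is empty, there is nothing to prove. Otherwise, let $N'$ be obtained from $N$ by decreasing $N_v$ by one. Then $\mathbf I(N',\sigma)$ is obtained from $\mathbf I(N,\sigma)$ by deleting the $g$ users of the group $(v,N_v)$, so (1) applies.

The vector $N'$ is a crowd for $f'$ unless $|v|\ge2$ and $N_v=1$. This exception has probability at most $1/K$. The map $N\mapsto N'$ is injective, and $f$ and $f'$ have the same number of crowds. Summing (1) over the remaining crowds, weighted by their probability, proves the lemma. □

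### 5.3 Completing the Proof

*Proof of Theorem 5.1.* Suppose that $M$ is $(\varepsilon,\delta)$-DP and $(r,c)$-accurate with $r=g2^k$. Define

$$f=1+\lceil\ell/2\rceil,\qquad f^{\rm od}=1+\lfloor\ell^{\rm od}/2\rfloor,\qquad f^{\rm ev}=1+\lfloor\ell^{\rm ev}/2\rfloor .$$

These functions take values in $[2^k+1]$. For integers $a,a'$ with $|a-a'|\le1$, we have $\lceil a/2\rceil-\lfloor a'/2\rfloor\in\{0,1\}$. So by Lemma 5.3, both $f-f^{\rm od}$ and $f-f^{\rm ev}$ take values in $\{0,1\}$.

Draw $z_0,\dots,z_k$, then $N\sim f$, and independently a uniformly random $\sigma$. Let $\mathbf I=\mathbf I(N,\sigma)$, which lies in $\mathcal I_D$ by Lemma 5.5. The *error scale* $Y$ is the smallest $y\in[m]$ such that

$$|M(\mathbf I)-q(\sigma)|<W^y/2,$$

or $m$ if there is no such $y$. Note that $Y$ is a function of $\sigma$ and of the output of $M$ only. We examine the step $\ell(Y)$.

*The top step.* Let $y_1$ be the largest scale with $\ell(y_1)\le2^{k+1}-2$. By Lemma 5.3, it exists, and $\ell(y_1+1)=2^{k+1}-1$. For $y>y_1$ we have $f(y)=2^k+1$, so every item present at scale $y$ has more than $r$ owners. By (6),

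$$c\cdot DS^{(r)}_{Q_{\rm dc}}(\mathbf I)\le2cHW^{y_1}<W^{y_1+1}/2 .$$

By accuracy and (7), $Y\le y_1+1$ with probability at least $2/3$. Hence

$$\Pr[\ell(Y)<2^{k+1}]\ge2/3. \tag{8}$$

*The bottom step.* Condition on $z_0,\dots,z_k$ and $N$. Let $y_0<m$ be the largest scale with $\ell(y_0)=0$, so that $f(y_0)=1$. Fix a block $(y_0,B)$ with $B\subseteq P(N)$, and condition on all entries of $\sigma$ except $\sigma_{y_0,B}$. Exactly one present group owns this block. Deleting that group gives an instance $\mathbf I'$ that does not depend on $\sigma_{y_0,B}$.

If $\ell(Y)=0$, then $M(\mathbf I)$ lies in the open interval of length $W^{y_0}$ centered at $q(\sigma)$. The $K$ values of $\sigma_{y_0,B}$ give disjoint intervals, so on average $M(\mathbf I')$ lies in the interval with probability at most $1/K$. By (1),

$$\Pr[\ell(Y)=0]\le\theta/K+\delta_g. \tag{9}$$

*The intermediate steps.* For fixed $z_0,\dots,z_k$ and $\sigma$, the statement that $\ell(Y)$ is odd is an event about the output of $M$. Apply Lemma 5.6 to this event with $f'=f^{\rm od}$, and average over $z_0,\dots,z_k$ and $\sigma$. In the resulting experiment with $N\sim f^{\rm od}$, the error scale is computed from the mask $\ell^{\rm od}$. The extra randomness consists of $\sigma$, the entries $N_v$ with $|v|\ge2$, and the coins of $M$. Lemma 5.4 then gives

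$$\Pr[\ell(Y)\text{ is odd}]\le\theta/K+\delta_g+1/K. \tag{10}$$

The same argument with $f'=f^{\rm ev}$ gives

$$\Pr[\ell(Y)\text{ is even and }0<\ell(Y)<2^{k+1}]\le\theta/K+\delta_g+1/K. \tag{11}$$

The events in (9), (10), and (11) cover the event in (8). Therefore

$$\frac23\le3\delta_g+\frac{5\theta}K\le\frac35+\frac1{16}<\frac23,$$

a contradiction. □

Taking $g=1$ and $k=\lceil\log r\rceil$ gives the following.

**Corollary 5.7.** *Let $\varepsilon\ge0$, $\delta\le1/5$, and $r\ge1$, and set $\gamma=1/\mathrm{tw}_{\lceil\log r\rceil+1}(2^{15}e^{2\varepsilon})$. Every $(\varepsilon,\delta)$-DP mechanism that is $(r,c)$-accurate for $Q_{\rm dc}$ on $\mathcal I_D$ has $c>D^\gamma/2$. In particular, no such mechanism is $(r,c)$-accurate on all instances for any finite $r$ and $c$.*

The number of users in these hard instances depends only on $\varepsilon$ and $r$. The instances therefore have $O(D)$ tuples, and the ratio is also polynomial in the size of the database.

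**Corollary 5.8.** *Assume (2) and $D\ge1/\delta$. Every $(\varepsilon,\delta)$-DP mechanism that is $(r,c)$-accurate for $Q_{\rm dc}$ on $\mathcal I_D$ has $r\ge\lambda2^\kappa/64$.*

*Proof.* If $\kappa<3$, the claim follows from Lemma 4.3 and (3). Otherwise, take $g=g_0$ and $k=\kappa-3$. By (3), $\delta_g\le1/5$ and $2^{15}e^{2g\varepsilon}\le2^{15}\delta^{-1/2}\le2^{1/\delta}$. Moreover,

$$\log^*\mathrm{tw}_{k+2}(1/\delta)=k+2+\log^*(1/\delta)<\log^*L,$$

so $L>\mathrm{tw}_{k+2}(1/\delta)=\mathrm{tw}_{k+1}(2^{1/\delta})$. Theorem 5.1 now gives $r>g_02^{\kappa-3}\ge\lambda2^\kappa/64$. □

## 6 A Matching Mechanism for Monotone Queries

In this section, $Q$ is any monotone query with answers in $\{0,\dots,D\}$, on a class of instances that is closed under deleting users.

### 6.1 Ladders

A *ladder* of height $n$ and range $m$ assigns to every instance non-empty integer intervals

$$J_0(\mathbf I)\subseteq J_1(\mathbf I)\subseteq\dots\subseteq J_n(\mathbf I)\subseteq\{0,\dots,m\},$$

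such that $J_t(\mathbf I)\subseteq J_{t+1}(\mathbf I')$ for all neighbors $\mathbf I,\mathbf I'$ and all $t<n$. It follows that, for any fixed point $y$ and fixed set $A$, the counts

$$\mathrm{in}(y):=|\{t:y\in J_t\}|\qquad\text{and}\qquad\mathrm{sub}(A):=|\{t:J_t\subseteq A\}|$$

have sensitivity at most 1.

As in Shifted Inverse [12], let $a_t(\mathbf I)=\min_{|S|\le t}Q(\mathbf I-S)$. Monotonicity gives $a_{t+1}(\mathbf I)\le a_t(\mathbf I-\{u\})\le a_t(\mathbf I)$. Hence

$$J_t=[a_{n+t},\ a_{n-t}],\qquad t=0,\dots,n, \tag{12}$$

is a ladder of range $D$. Its largest interval is $J_n=[Q(\mathbf I)-DS_Q^{(2n)}(\mathbf I),\ Q(\mathbf I)]$.

We reduce the range of a ladder by passing to the lengths of its intervals. Suppose that $n=2n'+2G$, and fix an integer base $\rho\ge2$. Let $s_t=\lceil\log_\rho|J_t|\rceil$, where $|J_t|$ is the number of integers in $J_t$. The sequence $s_t$ is non-decreasing, and $s_t(\mathbf I)\le s_{t+1}(\mathbf I')$ for neighbors. So

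$$J'_t=[s_{G+n'-t},\ s_{G+n'+t}],\qquad t=0,\dots,n',$$

is a ladder of height $n'$ and range $\lceil\log_\rho(m+1)\rceil$. We call it the *scale ladder* with margin $G$. Every $s\in J'_{n'}$ satisfies

$$|J_G|\le\rho^s\qquad\text{and}\qquad|J_{n-G}|>\rho^{s-1}. \tag{13}$$

### 6.2 From a Scale to a Point

Once a scale is known, only a few candidates matter. We choose among them with a standard stability argument [3, 8]. For $0<\varepsilon'\le1$ and $\delta'>0$, let

$$G(\varepsilon',\delta'):=2\Big\lceil\frac{14}{\varepsilon'}\ln\Big(1+\frac{\varepsilon'}{\delta'}\Big)\Big\rceil .$$

**Lemma 6.1.** *Suppose that the scores $u_y$, for $y\in\mathbb Z$, are non-negative integers of sensitivity at most 1, and that at most 7 of them are positive on any instance. There is an $(\varepsilon',\delta')$-DP mechanism that, whenever some score is at least $G(\varepsilon',\delta')$, returns a candidate of positive score with probability 1.*

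*Proof.* Let $\eta=\varepsilon'/14$ and $2p=G(\varepsilon',\delta')$. Draw independent $Z_y\in[2p]$, with $\Pr[Z_y=i]$ proportional to $e^{\eta\min(i-1,\,2p-i)}$. Keep $y$ if $u_y\ge Z_y$. Return the smallest kept candidate, or 0 if none is kept. A candidate of score 0 is never kept, and a candidate of score at least $2p$ is always kept.

Consecutive probabilities of $Z_y$ are within a factor $e^\eta$ of each other, and each endpoint has probability

$$\frac{e^\eta-1}{2(e^{\eta p}-1)}\le\frac{\eta}{\varepsilon'/\delta'}=\frac{\delta'}{14}.$$

So each decision is $(\varepsilon'/14,\delta'/14)$-DP. For a given pair of neighbors, at most 14 candidates have a positive score on either instance. Composition completes the proof. □

**Lemma 6.2.** *Consider a ladder of height $n\ge2G$, where $G=G(\varepsilon',\delta')$. For each integer $s\ge0$, there are $(\varepsilon',\delta')$-DP mechanisms with the following guarantees on every instance that satisfies (13).*

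1. *(Exact step, for $\rho=2$.) The output lies in $J_n$.*
2. *(Coarse step, for any $\rho$.) The output is within $(2\rho+1)(|J_n|-1)$ of every point of $J_n$.*

*Proof.* Both mechanisms apply Lemma 6.1 to the multiples of a step size $\Delta$. All other integers get score 0.

For the exact step, let $\Delta=\lceil2^{s-1}\rceil$ and

$$u_y=\min\big\{\mathrm{in}(y),\ \mathrm{sub}([y-3\Delta,\,y+3\Delta])\big\}.$$

A positive score implies that $y\in J_n$ and that $y$ is within $3\Delta$ of $\min J_0$. So at most 7 scores are positive on any instance. Now assume (13). The interval $J_{n-G}$ contains $J_G$ and has at least $\Delta$ points. It therefore contains a multiple $y$ of $\Delta$ at distance less than $\Delta$ from $J_G$. Since $|J_G|\le2\Delta$, we have $J_G\subseteq[y-3\Delta,y+3\Delta]$. Thus $u_y\ge G+1$.

For the coarse step, let $\Delta=\rho^s$ and $u_y=\mathrm{sub}([y,\,y+2\Delta-2])$. At most 2 scores are positive on any instance. Under (13), the largest multiple of $\Delta$ not exceeding $\min J_G$ has score at least $G+1$. So the output is within $2\Delta-2$ of a point of $J_0$, and hence within $2\Delta-2+(|J_n|-1)$ of every point of $J_n$. If $s=0$, then $2\Delta-2=0$. If $s\ge1$, then (13) gives $\Delta\le\rho(|J_n|-1)$. □

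### 6.3 The Mechanism

Let $\rho=\max\{2,\lfloor(c-1)/2\rfloor\}$. Starting from (12), we pass to the scale ladder once with base $\rho$, and then repeatedly with base 2, until the range is at most $1/\delta$. Let $k\ge1$ be the number of reductions. It depends only on $D$, $c$, and $\delta$.

The margin of an inner level is doubled by every level outside it, so the inner levels get most of the privacy budget. For $i\in[k]$, set

$$w_i=\tfrac16\big(\tfrac34\big)^i,\qquad G_i=G(w_i\varepsilon,w_i\delta),\qquad n_0=\lceil8\lambda\rceil,\qquad n_i=2n_{i-1}+2G_i .$$

> **Algorithm 1: Monotone queries**
>
> **Input:** $\mathbf I,Q,D,c,\varepsilon,\delta$
>
> 1. Let $J^{(k)}$ be the ladder (12) of height $n_k$.
> 2. For $i=k,\dots,1$, let $J^{(i-1)}$ be the scale ladder of $J^{(i)}$ with margin $G_i$. Use base $\rho$ if $i=k$, and base 2 otherwise.
> 3. Draw $s$ from the range of $J^{(0)}$ by the exponential mechanism, with score $\mathrm{in}(s)$ and budget $\varepsilon/2$.
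> 4. For $i=1,\dots,k$, replace $s$ by the output of Lemma 6.2 on $J^{(i)}$, with scale $s$ and budget $(w_i\varepsilon,w_i\delta)$. Use the coarse step if $i=k$ and $c\ge5$, and the exact step otherwise.
> 5. **Return** $s$.

**Theorem 6.3.** *Assume (2), $D\ge1/\delta$, and $c\ge1$. For every monotone query with answers in $\{0,\dots,D\}$, Algorithm 1 is $(\varepsilon,\delta)$-DP. With probability at least $1-\delta$, its error is at most $c\cdot DS_Q^{(r)}(\mathbf I)$, where $r=2n_k=O(\lambda2^\kappa)$.*

*Proof.* Privacy follows from composition, since $\sum_iw_i\le1/2$.

In line 3, some point has score $n_0+1$. The points outside the largest interval of $J^{(0)}$ have score 0, and there are at most $1/\delta$ of them. One of them is chosen with probability at most $\delta^{-1}e^{-\varepsilon n_0/4}\le\delta$. Suppose this does not happen. By (13), Lemma 6.2, and induction, every exact step returns a point in the largest interval of its ladder. The final error is then at most $DS_Q^{(r)}(\mathbf I)$ if $c<5$, and at most $(2\rho+1)DS_Q^{(r)}(\mathbf I)\le c\cdot DS_Q^{(r)}(\mathbf I)$ if $c\ge5$.

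Since $G_i=O((4/3)^i\lambda)$, we have

$$n_k=2^k\Big(n_0+2\sum_{i=1}^k2^{-i}G_i\Big)=O(2^k\lambda).$$

It remains to show that $k\le\kappa+3$. Let $x_1=\max\{L,1/\delta\}$ and $x_{j+1}=\log x_j$. Since $2c\le\rho^4$, the range after the first reduction is at most $8L+1\le9x_1$. If the range after $j$ reductions is at most $9x_j$ and exceeds $1/\delta$, then $x_j>11$, and the next range is at most $\lceil\log(9x_j+1)\rceil\le9x_{j+1}$. If the process reaches $j=\kappa+3$, then $\log^*x_j=\log^*(1/\delta)-2$, so $x_j\le\log(1/\delta)$. The range is then at most $9\log(1/\delta)\le1/\delta$, and the process stops. □

Together with Corollary 5.8, this proves Theorem 4.2.

## 7 SJA Queries: A Data-Independent Ratio

We now show that approximate DP removes the dependence on the data from the ratio of OPT². We use the truncation of Dong et al. as a black box.

**Lemma 7.1 ([9, Lemmas 5.3 and 5.7]).** *Every SPJA query has a truncation $Q(\mathbf I,\tau)$, defined as the optimum of a polynomial-size maximization LP in which $\tau$ occurs only as the right-hand side of constraints. For every integer $\tau\ge0$, it has sensitivity at most $\tau$, and it equals $Q(\mathbf I)$ if $\tau\ge IS_Q(\mathbf I)$.*

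The optimum of such an LP is concave in $\tau$, since feasible solutions can be averaged. Let $\tau_0=0$ and $\tau_j=2^{j-1}$ for $j\ge1$, and define the rounded slopes

$$p_j(\mathbf I)=\Big\lceil\frac{Q(\mathbf I,\tau_{j+1})-Q(\mathbf I,\tau_j)}{\tau_{j+1}-\tau_j}\Big\rceil .$$

They are non-negative integers, are non-increasing in $j$, and have sensitivity at most 3. Let $\bar j$ be the first index with $p_{\bar j}=0$. Then $Q(\mathbf I,\tau_{\bar j})=Q(\mathbf I)$ and $\tau_{\bar j}\le2IS_Q(\mathbf I)$.

OPT² looks for a threshold at which few users are truncated, which is more than accuracy requires. As long as halving the threshold multiplies the slope by at most about $3/2$, the added bias decays geometrically. We therefore scan downward and stop only when the slope grows faster than that. Let

$$u_j=2p_{j-1}-3p_j,\qquad C(\mathbf I)=\{j\ge1:p_{j-1}>p_j\},\qquad T=3+\frac{180}\varepsilon\ln\frac{724}{\varepsilon\delta}.$$

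Each $u_j$ has sensitivity at most 15, and $C(\mathbf I)\subseteq[\bar j]$.

> **Algorithm 2: Truncation by slopes**
>
> **Input:** $\mathbf I,Q,\varepsilon,\delta$
>
> 1. Let $\tilde T=T+Lap(60/\varepsilon)$.
> 2. Scan $j\in C(\mathbf I)$ in decreasing order. Let $\tilde j$ be the first index with $u_j+Lap(120/\varepsilon)>\tilde T$, or 0 if there is none.
> 3. **Return** $\tilde Q(\mathbf I)=Q(\mathbf I,\tau_{\tilde j})+Lap(2\tau_{\tilde j}/\varepsilon)$.

The algorithm solves $O(\log(2+IS_Q(\mathbf I)))$ LPs, so it runs in polynomial time for each fixed query.

**Theorem 7.2.** *Let $0<\varepsilon\le1$ and $0<\delta<1$. For every SPJA query, Algorithm 2 is $(\varepsilon,\delta)$-DP. For every instance and every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$|\tilde Q(\mathbf I)-Q(\mathbf I)|\le13\Big(T+\frac{180}\varepsilon\ln\frac2\beta\Big)\,IS_Q(\mathbf I).$$

*Proof.* Let $\nu_j$ be the noise added to $u_j$ minus the noise added to $T$. It is symmetric. Splitting $x\ge0$ into $2x/3$ and $x/3$ gives $\Pr[\nu_j\ge x]\le e^{-\varepsilon x/180}$.

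*Privacy.* Fix neighbors $\mathbf I$ and $\mathbf I'$. Consider the variant of the algorithm that scans the fixed list $C(\mathbf I)\cup C(\mathbf I')$. It is an SVT followed by a Laplace mechanism, so it is $\varepsilon$-DP. With the same noise, it agrees with Algorithm 2 on $\mathbf I$ unless some $j\in C(\mathbf I')\setminus C(\mathbf I)$ passes the test.

For such a $j$, we have $u_j(\mathbf I)=-p_j(\mathbf I)\le3-p_j(\mathbf I')$. The values $p_j(\mathbf I')$, for $j\in C(\mathbf I')$, are distinct non-negative integers. So the two algorithms disagree on $\mathbf I$ with probability at most

$$\sum_{v\ge0}e^{-\varepsilon(T-3+v)/180}\le\frac{181}\varepsilon\, e^{-\varepsilon(T-3)/180}=\frac\delta4 .$$

The same bound holds on $\mathbf I'$. Algorithm 2 therefore satisfies the DP inequality with additive term $(1+e^\varepsilon)\delta/4\le\delta$.

*Utility.* Let $T'=T+\frac{180}\varepsilon\ln\frac2\beta$. Let $j^*$ be the largest index with $u_{j^*}\ge T'$, or 0 if there is none. If $j^*\ge1$, then $j^*\in C(\mathbf I)$, and it passes the test with probability at least $1-\beta/2$. So $j^*\le\tilde j\le\bar j$ with at least this probability.

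For $j>j^*$, the inequality $u_j<T'$ can be written as $p_{j-1}+T'<\frac32(p_j+T')$. Since $p_{\bar j}=0$, it follows that $p_j\le(3/2)^{\bar j-j}\,T'$ for $j^*\le j\le\bar j$. Hence

$$0\le Q(\mathbf I)-Q(\mathbf I,\tau_{\tilde j})\le\sum_{j=\tilde j}^{\bar j-1}\tau_{j+1}p_j\le2\tau_{\bar j}T'\sum_{i\ge1}\Big(\frac34\Big)^i\le12\,T'\,IS_Q(\mathbf I).$$

With probability at least $1-\beta/2$, the noise in line 3 has magnitude at most $\frac{2\tau_{\bar j}}\varepsilon\ln\frac2\beta\le T'\,IS_Q(\mathbf I)$. □

For SJA queries, $IS_Q=DS_Q$. Together with Lemma 4.3, this gives the following.

**Corollary 7.3.** *Assume (2). Every SJA query has a polynomial-time $(\varepsilon,\delta)$-DP mechanism that is $(1,O(\lambda))$-accurate on all instances. For the query $|R_1\bowtie R_2|$, every $(\varepsilon,\delta)$-DP mechanism that is $(1,c)$-accurate on all instances has $c=\Omega(\lambda)$.*

## 8 Additional Discussion

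The two limits in [9] respond differently to approximate DP. The double logarithm for SJA queries can be replaced by a ratio that depends only on the privacy parameters. This improves on OPT² only when $\log\log DS_Q(\mathbf I)$ exceeds a large multiple of $\log(1/\delta)$, so its interest is theoretical. The obstruction for projection remains. The indirect sensitivity can be matched within a data-independent ratio, but $DS_Q^{(r)}$ cannot, for any fixed $r$.

Three questions remain open. First, Algorithm 1 computes the values $a_t$ by enumerating sets of up to $r$ users, so Theorem 4.2 does not determine what polynomial-time mechanisms can achieve. Second, the proof of Theorem 5.1 pays $\delta$ three times, and we do not know the largest constant that can replace $1/5$. Third, our hard instances have many users even though the radius is small. The optimal radius as a joint function of $D$ and the number of users is unknown.
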